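# Above the Bits-Back Rate, I.I.D. Codebooks Are Asymptotically Optimal for Samples of Fixed-Variance Gaussian VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free tokenizers replace a learned codebook by a random one. We ask how much quantization error this costs. Consider a Gaussian VAE with an input-independent posterior variance, a bounded signal-to-noise ratio, and otherwise arbitrary data and encoder. An $m$-dimensional posterior sample is quantized with $K=e^{O(m)}$ codewords under variance-weighted squared error. Suppose that $\log K$ exceeds the bits-back coding rate by $\eta m$, for a fixed $\eta>0$. We prove that the best codebook then improves on an i.i.d. codebook of the same size, drawn from a suitable distribution, by only $O(1/\log m)$. The error itself is $\Theta(m)$, and one nat of codebook size is worth $\Theta(1)$. No independence, stationarity or symmetry of the latent coordinates is assumed. For $\eta\ge1$, we also give an explicit training-free codebook that is within $2e^{-\eta}+3e^{-2\eta}+o(1)$ nats per token of the optimum. With $\eta=0$, every i.i.d. codebook can lose $\Omega(m)$.

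## 1 Introduction

The codebook of a VQ-VAE (van den Oord et al., 2017) is usually learned by non-convex optimization. Gaussian Quant (Xu et al., 2025) skips this step. It fits a Gaussian VAE, draws a codebook at random, and reconstructs images at least as well as learned quantizers in most reported settings. The accompanying theory is one-dimensional and concerns random codebooks only. It leaves open how much a trained codebook could gain.

This comparison is hard because the latent distribution is unknown. It may be multimodal and strongly dependent. Standard converse bounds also allow the balls around the codewords to be disjoint, whereas random balls overlap. That leaves a constant gap in $\log K$, even in the classical high-resolution limit.

In this paper, we close the gap for posterior samples of fixed-variance Gaussian VAEs in high dimension. The Gaussian noise in the sample supplies all the regularity that is needed, provided that the bitrate exceeds the bits-back coding rate.

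Our contributions are as follows. The precise conditions are in Assumption 3.1.

- (Section 3.2) Above the bits-back rate by a linear margin, an i.i.d. codebook matches the optimal codebook up to $O(1/\log m)$ in total error. Optimal quantization therefore reduces asymptotically to a convex problem over one distribution.
- (Section 3.3) For a margin of at least one nat per dimension, a codebook of shrunken posterior samples is nearly optimal. Its loss per token decays exponentially in the margin.
- (Section 3.4) At the bits-back rate itself, training can reduce the error by a constant factor.

## 2 Preliminaries

Logarithms are natural, and $|\cdot|$ is the Euclidean norm. We write $\varphi$ for the $\mathcal N(0,I_m)$ density, $\Phi$ for the scalar normal distribution function, and $\gamma$ for Euler's constant. The unit ball has volume $\omega$. The ball around $z$ of *squared* radius $t$ is $B_t(z)$.

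### 2.1 Gaussian VAE and Bits-Back Coding

An input $X$ has posterior $\mathcal N(\mu(X),\operatorname{diag}\sigma^2)$, where $\sigma$ does not depend on $X$. Dividing a posterior sample coordinatewise by $\sigma$ gives
$$Z=Y+G,\qquad Y=\mu(X)/\sigma,\qquad G\sim\mathcal N(0,I_m)\text{ independent of }Y.$$
In these coordinates, the $\sigma$-weighted distance of Gaussian Quant is Euclidean. Let $f$ be the density of $Z$. Under a prior density $\pi$, the bits-back code length is $\log(\varphi(G)/\pi(Z))$. Its conditional mean given $X$ is the KL term of the VAE.

### 2.2 Vector Quantization

For a codebook $\mathcal C=(c_1,\dots,c_K)$, put
$$d(z,\mathcal C)=\min_j|z-c_j|,\qquad \mathcal E^*_K=\min_{\mathcal C}\mathbb E\,d(Z,\mathcal C)^2 .$$
If the codewords are drawn i.i.d. from $Q$, the expected error is
$$\mathcal E_K(Q)=\mathbb E\int_0^\infty\big(1-Q(B_t(Z))\big)^K\,dt .$$
This is convex in $Q$, and it is at least $\mathcal E_K^*$.

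With $\alpha=m/(m+2)$, define Zador's point density, squared radius and functional by
$$p=\frac{f^\alpha}{\int f^\alpha},\qquad \rho=(K\omega p)^{-2/m},\qquad \Psi=(K\omega)^{-2/m}\Big(\int f^\alpha\Big)^{1/\alpha}.$$
Then $f\rho=\Psi p$, and hence $\mathbb E\rho(Z)=\Psi$.

## 3 Random Codebooks versus Trained Codebooks

### 3.1 Quantizing above the Bits-Back Rate

**Assumption 3.1.** For fixed $P,\bar R,\eta>0$, we have $|Y|^2\le mP$ almost surely and $\log K\le m\bar R$. Moreover, some prior density $\pi$ satisfies
$$\Pr\Big\{\log\frac{\varphi(G)}{\pi(Z)}>\log K-\eta m\Big\}\le m^{-20}.$$

All asymptotics are for $m\to\infty$. They depend only on $(P,\bar R,\eta)$ and are uniform in $K$ and in the law of $Y$.

The assumption follows from an upper bound on the KL term, which is one side of the target divergence constraint of Xu et al. (2025).

**Proposition 3.2.** Fix $\sigma_0,R,\eta>0$. Suppose that $\sigma\in[\sigma_0,1]^m$ and that every posterior has KL divergence at most $mR$ from $\mathcal N(0,I_m)$. If $R+2\eta\le(\log K)/m\le\bar R$, then Assumption 3.1 holds for large $m$, with $P=2R/\sigma_0^2$.

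Under the assumption, $\Psi=\Theta(m)$. Since $\Psi\propto K^{-2/m}$, one extra nat in $\log K$ lowers $\Psi$ by $2\Psi/m+o(1)=\Theta(1)$. We use this exchange rate when expressing errors in nats.

### 3.2 Converting a Trained Codebook into an I.I.D. Codebook

**Theorem 3.3.** Under Assumption 3.1,
$$\mathcal E_K^*\ \le\ \inf_Q\mathcal E_K(Q)\ \le\ \mathcal E_K^*+O(1/\log m).$$

Thus the distribution of the codewords is asymptotically all that matters. Coordinating their positions gains $o(1)$ nats for the whole token.

The proof blurs an optimal codebook to obtain $Q$. It has three ingredients.

1. We resample a vanishing fraction of the posterior noise. This preserves the law of $Z$ and changes the squared distances to the codewords by correlated Gaussians. A Gaussian inequality compares their minimum with that of a Poisson process.
2. The resampling also has a drift, which would ruin the comparison. We cancel it by removing a common component along the score $-\nabla\log f$. The cancellation follows from the optimality of the codebook along the heat flow, and needs no model of $Y$.
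3. The remaining variances depend on the input. Mixing logarithmically over noise scales makes one distribution $Q$ serve all inputs.

### 3.3 A Training-Free Codebook and the Optimal Quantization Error

Let $U$ be uniform on the unit sphere. We define two distributions from independent ingredients.

- $Q_0$ is the law of $Y+\sqrt V\,U$, with $V$ uniform on $[0,2m]$.
- Put $\rho_y=\mathbb E\rho(y+G)$. Draw $y$ from the law of $Y$ reweighted by $\rho_y/\Psi$. Then $Q_1$ is the law of $y+\sqrt{(V-\rho_y)_+}\,U$, with $V\sim\chi^2_m$.

In words, $Q_1$ takes a posterior sample and reduces its squared distance from the posterior mean by $\rho_y$. Set $\delta=1/\log m$ and $Q_{\rm sh}=(1-\delta)Q_1+\delta Q_0$.

**Theorem 3.4.** Under Assumption 3.1 with $\eta\ge1$,
$$\Big(1-\frac{2\gamma+4e^{-\eta}}m\Big)\Psi-o(1)\ \le\ \mathcal E^*_K\ \le\ \mathcal E_K(Q_{\rm sh})\ \le\ \Big(1-\frac{2\gamma-6e^{-2\eta}}m\Big)\Psi+o(1).$$

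The two ends differ by $2e^{-\eta}+3e^{-2\eta}+o(1)$ nats. They also show that Zador's random-coding formula $\Gamma(1+2/m)\Psi$ gives the optimum to this accuracy at a finite rate per dimension.

### 3.4 Necessity of a Rate Margin

**Proposition 3.5.** Fix $R>0$ and an integer $L\ge1$, and let $K=\lfloor e^{mR}\rfloor$. There is a constant $P$ such that, for large $m$, some $Y$ satisfies Assumption 3.1 with $\eta=0$ and
$$\mathcal E_K^*\le m,\qquad \inf_Q\mathcal E_{LK}(Q)\ge2m .$$

## 4 Related Works

**High-Resolution Quantization.** For fixed $m$ and $K\to\infty$, Zador (1982) places the limit of $\mathcal E_K^*/\Psi$ between $m/(m+2)$ and $\Gamma(1+2/m)$; see also Graf and Luschgy (2000). In high dimension these bounds differ by $1-\gamma\approx0.42$ nats. Gerrish and Schultheiss (1964) showed that a sufficiently large Gaussian component makes the Shannon lower bound tight. Our Lemmas A.2 and A.4 are a one-shot form of that classical fact. Kostina (2017) gives finite-blocklength bounds at low distortion.

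**Random Codebooks.** Zhang, Yang and Wei (1997) found the logarithmic redundancy for finite-alphabet memoryless sources. Elkayam and Feder (2026) give one-shot formulas for random-coding distortion. Pronzato and Zhigljavsky (2026) optimize $Q$ for spherically symmetric sources. Theorem 3.3 compares the best $Q$ with all deterministic codebooks, to vanishing total error, for sources with neither product structure nor symmetry.

**Partial Coverings and Gaussian Maxima.** Erdős, Few and Rogers (1964) proved that equal balls must overlap substantially in high dimension. Hoehner and Kur (2025) used Šidák's inequality to show that random partial coverings of the sphere are asymptotically optimal among antipodal ones when $\log K=o(\sqrt m)$. Their reduction to Gaussian half-spaces is the closest precedent for our first ingredient. Lemma A.6 adapts the tilting argument of Mulgund (2026), which rests on an inequality of Milman, Nakamura and Tsuji. That independent displacements produce Poisson statistics is classical (see Liggett, 1978).

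## 5 Conclusion & Discussion

Under Assumption 3.1, training a codebook gains asymptotically nothing beyond choosing the distribution from which to sample it.

The result has four limitations.

- It concerns posterior samples, whereas Gaussian Quant quantizes means. No such theorem holds for arbitrary means, since they may take only $K$ values.
- The variance is input-independent, and the error is measured in latent space.
- The sampling distribution depends on the latent law and need not be $\mathcal N(0,I)$.
- The bounds are asymptotic and give no numerical guarantee at small $m$.

## Impact Statement

This work is theoretical and introduces no model or dataset.

## A Proof of Main Results

### A.1 Notation and Basic Bounds

Assumption 3.1 holds in Sections A.1–A.5, and $m$ is large. Put $w=\log^2m$.

An event is *negligible* if its probability is $O(m^{-20})$. A random variable is *tame* if each fixed $L^k$ norm is $O(m)$. By Cauchy–Schwarz, a tame variable contributes $O(m^{-9})$ on a negligible event.

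For $s\in[1,2]$, let $Z_s=Y+\sqrt s\,G$. Define $f_s,p_s,\rho_s,\Psi_s$ from its density, and put $D_s=\rho_s/m$ and $S_s=-\nabla\log f_s$. We omit the subscript when $s=1$. Differentiating the Gaussian mixture gives
$$S_s(z)=\mathbb E[Z_s-Y\mid Z_s=z]/s,\qquad \nabla S(z)=I-\operatorname{Cov}(Y\mid Z=z)\preceq I. \tag{1}$$
We have $(4\pi)^{-m/2}e^{-|z|^2-mP}\le f_s(z)\le(2\pi)^{-m/2}$ and $(K\omega)^{-2/m}=\Theta(m)$. Consequently,
$$\Psi_s=\Theta(m),\qquad \Omega(m)\le\rho_s(z)\le O(m)e^{2|z|^2/m},\qquad |S_s(z)|\le|z|+\sqrt{mP}. \tag{2}$$
Also $|\partial_s\log f_s(z)|=O(m+|z|^2)$, so
$$|\partial_s\log D_s(z)|=O(1+|z|^2/m). \tag{3}$$
Put $P'=2P+8$. The event $|Z_s|^2>P'm$ is negligible.

**Lemma A.1.** There is a number $\bar D=e^{-2\eta}+o(1)$ such that $\{Z\notin\mathcal T\}$ is negligible, where $\mathcal T$ is the set of $z$ satisfying
$$|z|^2\le P'm,\quad |S(z)|\le\sqrt m+m^{1/4},\quad D(z)\le\bar D,\quad \Pr\{\,||G|^2-m|>m^{0.6}\mid Z=z\}\le\tfrac12 .$$

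*Proof.* By (1) and Jensen's inequality,
$$\mathbb E(|S(Z)|-\sqrt m)_+^k\le\mathbb E(|G|-\sqrt m)_+^k=O(1)$$
for fixed $k$. This handles the second condition. The fourth follows from Gaussian concentration and Markov's inequality.

For the third, $\Pr\{f(Z)<m^{-20}\pi(Z)\}\le m^{-20}$. Combining this with Assumption 3.1 shows that, outside a negligible event,
$$Kf(Z)\ge e^{\eta m-o(m)}(2\pi e)^{-m/2}.$$
Now use $p/f=\rho/\Psi=\Omega(1)$ and $\omega^{2/m}\sim2\pi e/m$. ∎

### A.2 The Error up to Logarithmic Terms

**Lemma A.2.** Fix any $K$-point codebook and any $s\in[1,2]$. Outside a negligible event, $z=Z_s$ satisfies
$$d(z,\mathcal C)^2\ge\rho_s(z)-w,\qquad \#\{j:|z-c_j|^2\le\rho_s(z)+y\}\le e^{O(y+w)}\quad\text{for all }y\ge0. \tag{4}$$
In particular, $\mathbb E\big(\rho_s(Z_s)-d(Z_s,\mathcal C)^2\big)_+\le w+1$.

*Proof.* Let $N(z,u)$ count the codewords with $|z-c_j|^2\le\rho_s(z)e^{2u/m}$. This condition is equivalent to $K\omega|z-c_j|^mp_s(z)\le e^u$.

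Split $\{|z|^2\le P'm\}$ into $O(m)$ slices of the form $e^{-i-1}<p_s\le e^{-i}$. Within one slice, the condition for a given $j$ confines $z$ to a ball of volume $e^{u+i+1}/K$. It therefore holds on $p_s$-mass at most $e^{u+1}/K$. Since $f_s=O(p_s)$,
$$\mathbb E\big[N(Z_s,u);\ |Z_s|^2\le P'm\big]=O(me^u).$$
On this region $\rho_s=\Theta(m)$. Markov's inequality at $u=-\Omega(w)$ gives the first claim.

It also gives $N(Z_s,u)\le e^{u+w}$ simultaneously for all integers $0\le u\le m\bar R$, outside a negligible event. For larger $u$, use $N\le K$. This proves the second claim. ∎

Let $\chi$ be the $\chi_m^2$ density, and let $n_D$ be the density of $\mathcal N(0,4mD(1-D))$.

**Lemma A.3.** Let $z\in\mathcal T$ and $D=D(z)$. Suppose that $|t-mD|\le w$, $\,||g|^2-m|\le m^{0.6}$, and $v=|g|^2-t+x$ with $|x|\le m^{0.6}$. Then, uniformly,
$$\Pr\{|g-\sqrt v\,U|^2\le t\}=(1+o(1))\,\varphi(g)\,\omega t^{m/2}\,\frac{n_D(x)}{\chi(|g|^2)} .$$

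*Proof.* The event is a spherical cap whose half-angle $\vartheta$ satisfies $|g|^2\sin^2\vartheta=t-x^2/(4v)$. When $\cos\vartheta$ is bounded away from zero, its measure is
$$(1+o(1))\frac{\sin^{m-1}\vartheta}{\sqrt{2\pi m}\cos\vartheta}$$
(Shannon, 1959). Here $\sin^2\vartheta=D+o(1)$ and
$$\sin^m\vartheta=(t/|g|^2)^{m/2}\exp\Big(-\frac{x^2}{8mD(1-D)}+O(m^{-0.2})\Big).$$
So the cap has measure $(2+o(1))(t/|g|^2)^{m/2}n_D(x)$. Finally, $\chi(|g|^2)=\frac m2\varphi(g)\omega|g|^{m-2}$. ∎

For a measure $\nu$ of mass at most one, define
$$\mathcal P(\nu)=\mathbb E\int_0^{\rho(Z)+w}e^{-K\nu(B_t(Z))}\,dt .$$

**Lemma A.4.** If $\nu$ has mass $1-\delta$ and $\int|c|^4d\nu=O(m^2)$, then
$$\mathcal E_K(\nu+\delta Q_0)\le\mathcal P(\nu)+O(1/m).$$
In particular, $\mathcal E_K^*\le\Psi+w+1$.

*Proof.* The part of the error integral below $\rho+w$ is at most $\mathcal P(\nu)$.

For $z\in\mathcal T$ and $t=\rho(z)+w$, integrate Lemma A.3 over $V$, and over those $y$ for which $g=z-y$ meets its hypothesis. Using $\chi=O(m^{-1/2})$ and the last condition defining $\mathcal T$, we obtain
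$$KQ_0(B_t(z))\ge\frac{K\omega t^{m/2}f(z)}{2m}=\frac{\Psi}{2m\rho}\Big(\frac t\rho\Big)^{m/2}=e^{\Omega(w)}.$$
Hence the event that the random codebook has error above $\rho(Z)+w$ is negligible. The error has $L^2$ norm $O(m)$, so this event contributes $O(m^{-9})$. The last claim follows from $\mathcal P(\nu)\le\Psi+w$. ∎

### A.3 The Score and a Gaussian Inequality

Let $\mathcal C$ be an optimal codebook, and let $e(z)$ be $z$ minus its nearest codeword. The variable $|e(Z)|^2$ is tame, because $d(\cdot,\mathcal C)$ is 1-Lipschitz and has second moment $O(m)$. Lemmas A.2 and A.4 give
$$\mathbb E\big|\,|e(Z)|^2-\rho(Z)\big|=O(w). \tag{5}$$

**Lemma A.5.** With all functions evaluated at $Z$,
$$\mathbb E\|\nabla S\|_{\rm HS}^2=O(m^{3/2}), \tag{6}$$
$$\mathbb E\langle G,e\rangle=\mathbb E\langle S,e\rangle\ge\mathbb E[D|S|^2]-O(wm^{3/4}). \tag{7}$$

*Proof.* Let $1\le s\le1+m^{-3/4}$. The $\chi^2$-divergence of $(Y,Z_s)$ from $(Y,Z)$ is
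$$(s(2-s))^{-m/2}-1=O(m(s-1)^2).$$
Therefore, whenever $h(Y,Z)$ is tame,
$$\mathbb Eh(Y,Z_s)=\mathbb Eh(Y,Z)+O(m^{3/2}(s-1)). \tag{8}$$

Let $J(s)=\mathbb E|S_s(Z_s)|^2$. Using $|S_s|^2\ge2\langle S_s,S\rangle-|S|^2$, then (1) and (8), we get
$$J(s)\ge\mathbb E\Big[\tfrac2s\langle Z_s-Y,S(Z_s)\rangle-|S(Z_s)|^2\Big]\ge J(1)-O(m^{3/2}(s-1)).$$
The heat-flow identity $J'(s)=-\mathbb E\|\nabla S_s(Z_s)\|^2_{\rm HS}$ (see Villani, 2000) now gives (6).

Next, $\partial_sf_s=\frac12\Delta f_s$ and integration by parts give
$$\Psi_s'=\alpha\,\mathbb E\big[D_s(Z_s)|S_s(Z_s)|^2\big].$$
Repeat the previous argument with the weight $D_s(Z_s)$, and apply (3). This yields
$$\Psi_s'\ge\mathbb E[D|S|^2]-O(m^{3/4}).$$
The function $d(\cdot,\mathcal C)^2$ is locally Lipschitz, with gradient $2e$ almost everywhere. So, for almost every $s$, (8) gives
$$\frac d{ds}\mathbb E|e(Z_s)|^2=\frac1s\mathbb E\langle Z_s-Y,e(Z_s)\rangle=\mathbb E\langle G,e\rangle+O(m^{3/4}).$$

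The difference $\mathbb E|e(Z_s)|^2-\Psi_s$ is at most $w+1$ at $s=1$, by Lemma A.4. It is at least $-w-1$ at $s=1+m^{-3/4}$, by Lemma A.2. Integrating the two derivative estimates proves the inequality in (7). The equality follows from (1). ∎

**Lemma A.6.** Let $H$ be a standard Gaussian vector and $u_1,\dots,u_K$ unit vectors. If $x_j\ge x_0$ for all $j$, with $x_0$ sufficiently large, then
$$\Pr\{\langle H,u_j\rangle\le x_j\ \text{for all }j\}\ge\exp\Big(-\big(1+O(e^{-x_0^2/4})\big)\sum_j\Phi(-x_j)\Big).$$

*Proof.* We use two results from Mulgund (2026).

*Product inequality (Lemma 4.1 there, a case of a theorem of Milman, Nakamura and Tsuji).* Let $W_j$ be jointly Gaussian standard variables. Let $h_j\ge0$ be bounded and log-concave, with $\mathbb Eh_j(W_j)>0$ and $\mathbb E[W_jh_j(W_j)]=0$. Then $\mathbb E\prod_jh_j(W_j)\ge\prod_j\mathbb Eh_j(W_j)$.

*Centered factors (Lemma 5.2 and Proposition 5.3 there).* Put $r=\Phi'/\Phi$. The function $r$ is decreasing, and $b=s+r(s)$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. The function $h(x)=e^{r(s)x}\mathbf 1_{x\le b}$ is centered in the above sense. The logarithm of its Gaussian mean is
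$$F(b)=\log\Phi(s)+r(s)^2/2 .$$
Moreover, $F$ increases from $-\infty$ to $0$, and $F'(b)=r(s)$.

Maximize $\sum_jF(x_j+\langle v,u_j\rangle)-|v|^2/2$ over the open set where all $b_j=x_j+\langle v,u_j\rangle$ are positive. The objective tends to $-\infty$ at the boundary and at infinity. So a maximizer exists, and it satisfies $v=\sum_jF'(b_j)u_j$.

For the corresponding centered factors, a Gaussian change of mean gives
$$\mathbb E\prod_jh_j(\langle H,u_j\rangle)=e^{|v|^2/2}\Pr\{\langle H,u_j\rangle\le x_j\ \text{for all }j\}.$$
By the product inequality, the log-probability is at least the maximum of the objective. It is therefore at least the value at $v=0$, which is $\sum_jF(x_j)$.

For large $x=s+r(s)$, we have $x-r(x-1)\le s\le x$. Hence
$$F(x)\ge\log\Phi(s)\ge-(1+O(e^{-x^2/4}))\Phi(-x).\qquad∎$$

### A.4 Proof of Theorem 3.3

Put $\kappa=(1-e^{-\eta/2})^2$ and $\mathcal I=[\kappa m^{1/20},4m^{1/10}]$. Let $Q_{\mathcal C}$ be the law of
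$$c_j+\sqrt{\tau/m}\,H,$$
where $j$ is uniform, $\tau$ is log-uniform on $\mathcal I$, and $H$ is standard Gaussian, all independent. Replace the outcome by $0$ if its norm exceeds $(\sqrt{P'}+1)\sqrt m$. This replacement does not reduce the mass of $B_t(z)$ for $z\in\mathcal T$ and $t\le m$.

We will show that
$$\mathcal E_K^*\ge\mathcal P((1-\delta)Q_{\mathcal C})-O(\delta). \tag{9}$$
Together with Lemma A.4, this proves the theorem.

Let $\mathcal G$ be the set of $z\in\mathcal T$ satisfying (4) with $s=1$. The event $Z\notin\mathcal G$ is negligible.

**Step 1: Resampling the noise.** Let $T$ be log-uniform on $[m^{1/20},m^{1/10}]$. Take $T$, $H$ and $(Y,G)$ independent, and put
$$\varepsilon^2=T/m,\qquad \theta=\sqrt{1-\varepsilon^2},\qquad G'=\theta G+\varepsilon H,\qquad Z'=Y+G',\qquad \zeta=Z'-Z .$$
Given $T$, the pair $(Y,G')$ has the law of $(Y,G)$.

On $\{Z\in\mathcal G\}$, let $e_j=Z-c_j$ and $a=D(Z)S(Z)$, and define
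$$L_j=|e_j|^2+2\varepsilon\langle H,e_j-a\rangle+\kappa_jT,\qquad \kappa_j=|e_j-a|^2/|e_j|^2 .$$
Here $|a|/|e_j|\le e^{-\eta}+o(1)$, so $\kappa_j\in[\kappa,4]$. Expanding the square gives the exact identity
$$|Z'-c_j|^2-L_j=\big[2\varepsilon\langle H,a\rangle+|\zeta|^2-T\big]+\varepsilon^2A_j,$$
where
$$A_j=\frac{\rho}{|e_j|^2}\big(2\langle S,e_j\rangle-D|S|^2\big)-\frac{2}{1+\theta}\langle G,e_j\rangle$$
and $\rho,S,D$ are evaluated at $Z$. Given $(Y,G,T)$, the bracket has mean $(1-\theta)^2|G|^2\ge0$.

Fix $T$, and let $*$ be the index of the codeword nearest to $Z'$. Then
$$e_*=e(Z')-\zeta,\qquad |e(Z)|\le|e_*|\le|e(Z)|+2|\zeta| .$$
Every fixed $L^k$ norm of $|\zeta|$ is $O(\sqrt T)$. We simplify $\mathbb E[A_*;Z\in\mathcal G]$ in three stages.

- Replace $\rho/|e_*|^2$ by $1$. On $\mathcal G$, the error is $O(||e_*|^2-\rho|)$, whose mean is $O(\sqrt{mT})$ by (5). The remaining terms are tame, so the restriction to $\mathcal G$ can then be dropped.
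- Replace $e_*$ by $e(Z')$, $G$ by $G'$, and $2/(1+\theta)$ by $1$. This costs $O(\sqrt{mT})$.
- Replace $S(Z)$ by $S(Z')$ in the inner product. The Hermite expansion in $G$, the inequality $1-\theta^k\le k(1-\theta)$, and (6) give
$$\mathbb E|S(Z)-S(Z')|^2\le2(1-\theta)\,\mathbb E\|\nabla S\|_{\rm HS}^2=O(T\sqrt m).$$
So this costs $O(\sqrt T\,m^{3/4})$.

By (7), it follows that
$$\mathbb E[A_*;Z\in\mathcal G]\ge2\mathbb E\langle S,e\rangle-\mathbb E[D|S|^2]-\mathbb E\langle G,e\rangle-O(\sqrt T\,m^{3/4})\ge-O(\sqrt T\,m^{3/4}).$$
Multiplying by $\varepsilon^2$ and averaging over $T$, we obtain
$$\mathcal E_K^*\ge\mathbb E\big[\min_jL_j;\ Z\in\mathcal G\big]-O(m^{-1/10}). \tag{10}$$

**Step 2: The Poisson lower bound.** Fix $Z=z\in\mathcal G$. For $t\le\rho+w$ and $\tau\in\mathcal I$, put
$$x_j(t,\tau)=\frac{|e_j|^2+\tau-t}{2|e_j|\sqrt{\tau/m}},\qquad q_j(t,\tau)=\Phi(-x_j(t,\tau)).$$
Then $\Pr\{L_j\le t\mid z,T\}=q_j(t,\kappa_jT)$.

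If $|e_j|^2\le2m$, the numerator of $x_j$ is at least $\tau-2w\ge\tau/2$. Otherwise it is at least $|e_j|^2/2$. In both cases,
$$x_j=\Omega(\sqrt\tau),\qquad \partial_t\log q_j\ge\frac{m(|e_j|^2+\tau-t)}{4\tau|e_j|^2}\ge\frac1{16}. \tag{11}$$

Let $M(t)=\sum_j\mathbb E_Tq_j(t,\kappa_jT)$. Apply Lemma A.6 for each $T$, followed by Jensen's inequality. Together with (11), this gives
$$\Pr\{\min_jL_j>t\mid z\}\ge e^{-(1+\delta)M(t)},\qquad M'\ge M/16. \tag{12}$$

**Step 3: Comparing $M$ with $Q_{\mathcal C}$.** Call $j$ *far* if $y_j=|e_j|^2-t\ge m^{1/8}$, and *near* otherwise.

If $|e_j|^2>2m$, then $q_j\le e^{-\Omega(m^{1.9})}$, and there are at most $e^{m\bar R}$ such indices. Every other far index has $q_j\le\exp(-y_j^2/(64m^{0.1}))$. Summing over unit intervals of $y_j$ and using (4),
$$\sum_{j\text{ far}}\ \sup_{\tau\in\mathcal I}q_j(t,\tau)\le e^{-m^{1/8}}. \tag{13}$$

There are $e^{O(m^{1/8})}$ near indices. For each of them, $\partial_t\log q_j=O(m^{1/8})$ on $[t-1,t]$. Also,
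$$|e_j-\sqrt{\tau/m}\,H|^2=|e_j|^2+\tau-2\sqrt{\tau/m}\,\langle H,e_j\rangle+\frac\tau m(|H|^2-m).$$
The last term exceeds $4m^{-0.2}$ with probability at most $e^{-\Omega(m^{0.4})}$. Hence, for near $j$,
$$q_j(t,\tau)\le\big(1+O(m^{-3/40})\big)\Pr\{c_j+\sqrt{\tau/m}\,H\in B_t(z)\}+e^{-\Omega(m^{0.4})}.$$

For every $\kappa_j\in[\kappa,4]$, the density of $\kappa_jT$ is at most $1+O(\delta)$ times the log-uniform density on $\mathcal I$. So there is a constant $A$ such that, for $0\le t\le\rho+w$,
$$(1-A\delta)M(t)\le(1-\delta)KQ_{\mathcal C}(B_t(z))+O(e^{-m^{1/8}}). \tag{14}$$

**Step 4: Integration.** At $t=0$ every index is far. By (12) and (13), $\int_{-\infty}^0M\le16e^{-m^{1/8}}$. Therefore
$$\mathbb E[\min_jL_j\mid z]\ge\int_0^{\rho+w}e^{-(1+\delta)M}\,dt-16e^{-m^{1/8}}.$$
Replacing $1+\delta$ by $1-A\delta$ changes the integral by at most
$$(A+1)\delta\int Me^{-M/2}\,dt\le16(A+1)\delta\int M'e^{-M/2}\,dt\le32(A+1)\delta .$$
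Now apply (14), average over $z\in\mathcal G$, and use (10). This proves (9). ∎

### A.5 Proof of Theorem 3.4

**Lower bound.** Put $b=\exp(2e^{-\eta})$. We first show that, for every $c\in\mathbb R^m$ and $u\le w/4$,
$$K\int_{\mathcal T}p(z)\,\mathbf 1\{|z-c|^2\le\rho(z)e^{2u/m}\}\,dz\le be^u. \tag{15}$$

On a ray $z=c+rv$, with $v$ a unit vector, let $q(r)=K\omega r^mp(c+rv)$. The left side of (15) is the average over $v$ of $\int mq(r)\,dr/r$. This integral is taken over the set where $c+rv\in\mathcal T$ and $q(r)\le e^u$.

That set lies below $\bar r=(e^{-\eta}+o(1))\sqrt m$. If it is nonempty, let $r_1$ be its infimum. By continuity, $|S|\le(1+o(1))\sqrt m$ at $r_1$. Since $\nabla S\preceq I$, we have $\langle S,v\rangle\le(1+o(1))\sqrt m+\bar r$ on $[r_1,\bar r]$. On this interval,
$$\frac{rq'}q=m-\alpha r\langle S,v\rangle\ge m\big(1-e^{-\eta}-e^{-2\eta}-o(1)\big)\ge\frac mb,$$
where the last step uses $\eta\ge1$. Thus $q$ is increasing there, and the ray integral is at most $be^u$. This proves (15).

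In $\mathcal P(\nu)$, substitute $t=\rho e^{2u/m}$ and use $f\rho=\Psi p$. On $\mathcal T$, the range of integration includes all $u\le w/4$. The complement of $\mathcal T$ has $p$-mass $O(m^{-10})$. Jensen's inequality and (15) therefore give
$$\mathcal P(\nu)\ge\Psi\int_{-\infty}^{w/4}\frac2me^{2u/m}e^{-be^u}\,du-o(1)=\Psi\,\Gamma(1+2/m)\,b^{-2/m}-o(1).$$
Combine this with (9) and $\Gamma(1+2/m)=1-2\gamma/m+O(m^{-2})$.

**Upper bound.** Put $\xi=|G|^2-m$ and $\beta=\rho(Z)-\rho_Y$. Since $\nabla\rho=2\rho S/(m+2)$, the Gaussian Poincaré inequality and Lemma A.1 give
$$\mathbb E\beta^2\le(4\bar D+o(1))\Psi. \tag{16}$$
So the event $\mathcal H=\{Z\in\mathcal T,\ |\xi|\le m^{0.6},\ |\beta|\le m^{0.6}\}$ fails with probability $O(m^{-0.2})$.

On $\mathcal H$, take $|t-\rho(Z)|\le w$ and apply Lemma A.3 with $v=V-\rho_Y$. A $Q_1$-codeword generated from the mean $Y$ lands in $B_t(Z)$ with probability at least
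$$(1-o(1))\,\varphi(G)\,\omega t^{m/2}\int_{|x|\le m^{0.6}}n_D(x)\,\frac{\chi\big(m+\xi-\beta-(t-\rho)+x\big)}{\chi(m+\xi)}\,dx .$$
For $|y|\le4m^{0.6}$, we have $\log\chi(m+y)=\log\chi(m)-y^2/(4m)+o(1)$. By Jensen's inequality, the integral is at least $e^{\ell-o(1)}$, where
$$\ell=\frac{\xi\beta}{2m}-\frac{\beta^2}{4m}-D(Z).$$

Now integrate over the mean with weight $\rho_y/\Psi$. On $\mathcal H$ we have $\rho_Y/\rho(Z)=1+o(1)$. Also $K\omega\rho^{m/2}f=\Psi/\rho$. Hence
$$KQ_1(B_t(z))\ge(1-o(1))(t/\rho)^{m/2}\,\mathbb E[\mathbf 1_{\mathcal H}e^\ell\mid Z=z].$$

Outside a set of $z$ of probability $O(m^{-0.1})$, we have $\Pr(\mathcal H\mid z)\ge1-m^{-0.1}$. For such $z$, Jensen's inequality gives
$$(1-\delta)KQ_1(B_t(z))\ge(t/\rho)^{m/2}e^{-\lambda(z)},\qquad 0\le\lambda(z)=(1+o(1))\,\mathbb E[|\ell|\mathbf 1_{\mathcal H}\mid z]+o(1).$$
Note that $\lambda=O(m^{0.2})$ and $\int_0^{\rho-w}(t/\rho)^{m/2}dt=o(1)$. Therefore
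$$\int_0^{\rho+w}e^{-(1-\delta)KQ_1(B_t(z))}\,dt\le\rho\,\Gamma(1+2/m)\,e^{2\lambda/m}+o(1).$$
For the remaining $z$, bound the integral by $\rho+w$. This adds $o(1)$ to the expectation. We conclude that
$$\mathcal P((1-\delta)Q_1)\le\Gamma(1+2/m)\Psi+(2+o(1))\,\mathbb E[D|\ell|;\mathcal H]+o(1).$$

It remains to bound the middle term. The variable $\xi$ is independent of $Y$ and has variance $2m$. On $\mathcal H$, we have $D\le\bar D$ and $D\le\rho_Y/m+o(1)$. So $\mathbb E[D^2\xi^2;\mathcal H]\le(2\bar D+o(1))\Psi$. By Cauchy–Schwarz and (16),
$$\mathbb E[D|\ell|;\mathcal H]\le\big(\sqrt2\,\bar D+\bar D^2+\bar D+o(1)\big)\frac\Psi m\le3e^{-2\eta}\frac\Psi m .$$
Lemma A.4 completes the proof. ∎

### A.6 Proofs of the Propositions

**Proof of Proposition 3.2.** The KL bound implies $|\mu|^2\le2mR$, which gives the bound on $|Y|$. For the rescaled standard normal prior, the code length equals the KL divergence plus
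$$\sum_i\mu_i\sigma_iG_i+\frac12\sum_i(\sigma_i^2-1)(G_i^2-1).$$
By Gaussian and Bernstein tail bounds, this exceeds $\eta m$ with probability $e^{-\Omega(m)}$, uniformly in the input. ∎

**Proof of Proposition 3.5.** Choose $A>1$ with $(A-1)^24^{-L}\ge2$, and put $\sqrt P=2Ae^R$. By a volume argument, the ball of radius $\sqrt{mP}$ contains $K$ points at mutual distance at least $2A\sqrt m$. Let $Y$ be uniform on these points.

Then $f(Z)\ge\varphi(G)/K$, so Assumption 3.1 holds with $\pi=f$ and $\eta=0$. Using the $K$ points as the codebook gives error at most $m$.

The open balls of radius $A\sqrt m$ around the points are disjoint. By convexity, $LK$ i.i.d. codewords all miss the ball around $Y$ with probability at least $(1-1/K)^{LK}\ge4^{-L}$. This event is independent of $G$. Hence, for every $Q$,
$$\mathcal E_{LK}(Q)\ge4^{-L}\,\mathbb E(A\sqrt m-|G|)_+^2\ge4^{-L}(A-1)^2m\ge2m.\qquad∎$$
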